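# A Short Convergence Proof for the Spectral Stochastic Gradient Method with Additional Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem for LSNM-BB, the stochastic gradient method with additional sampling of Krklec Jerinkić, Ruggiero and Trombini. Consider a finite sum of $N$ functions that are bounded below and have Lipschitz gradients, and a summable non-monotonicity sequence. A union bound over the cyclic shifts of the additional sample shows that a descent inequality for the full objective fails at no more than $N(N-N_0)$ iterations on average, where $N_0$ is the initial mini-batch size. Hence the squared gradient norms are almost surely summable. The moment assumption of the original theorem is not needed. A related count applies to objectives given by an expectation. There we obtain a stationary limit point almost surely, assuming bounded iterates, Lipschitz and locally bounded stochastic gradients, and a small enough constant in the acceptance test. Our bound on that constant covers the original one when the lower step length safeguard is at most one. For larger safeguards, an example shows that the original bound is insufficient.

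**Keywords:** Stochastic gradient method, additional sampling, almost sure convergence, finite sum minimization, infinite sum minimization

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x,\xi)], \tag{1}$$

where $\xi$ is a random vector, together with its finite sum counterpart

$$\min_{x\in\mathbb R^d} f_{\mathcal N}(x):=\frac1N\sum_{i\in\mathcal N}F_i(x),\qquad \mathcal N=\{1,\dots,N\}. \tag{2}$$

Krklec Jerinkić, Ruggiero and Trombini [1] introduced the methods LSNM-BB for (2) and LSNM-BB-G for (1). Both compute a trial point from a mini-batch, using a Barzilai-Borwein (BB) step length [2] and a non-monotone line search. The trial point is then tested on an independent additional sample. If it fails the test, it is discarded and the mini-batch grows. This kind of test comes from the LSOS method [3], and it was used to control the sample size in the trust-region method [4].

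The main result for (2) is [1, Theorem 1], which states that $\nabla f_{\mathcal N}(x_k)\to0$ almost surely. Its proof builds on [3, 4] and distinguishes whether or not the full sample is reached. If it is not, one lemma shows that eventually every possible additional sample passes the test, and a second applies this to the constant samples $(i,\dots,i)$. A third lemma confines the iterates to a random level set. A moment bound at a random iteration is then assumed [1, Assumption 3], and each scenario is finished with conditional expectations, Markov's inequality and the Borel-Cantelli lemma. The later analyses for constrained problems [5, 6, 7] follow the same scheme, and they too assume a moment bound or bounded iterates.

We replace this scheme by one observation. The $N$ cyclic shifts of the additional sample have the same distribution, and their estimators average to $f_{\mathcal N}$. So a failure of descent for $f_{\mathcal N}$ is at most $N$ times as likely as a rejection, and there are at most $N-N_0$ rejections. A telescoping sum finishes the proof. This gives [1, Theorem 1] in full, without the moment assumption and with a stronger conclusion.

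Several ingredients have precedents. The passage from sampled inequalities to the full one by convexity is from [4, Lemma 2] and [1, Lemma 2]. The bounded number of rejections is also central there, and a rejection probability of $1/N$ for samples of size one appears in the complexity analysis of [1]. An eventual descent inequality common to both scenarios is stated in [7, Theorem 3.3]. Averaging over cyclic shifts is a classical combinatorial device in the spirit of Katona's cycle method [8]; see [9] for the use of that method in counting subsets with nonnegative sum. Our contribution is the direct comparison between failures of descent and rejections.

We also treat [1, Theorem 3], the corresponding result for (1), under bounded iterates and a bound on the test constant $c_{min}$. Our version contains that theorem whenever the step length safeguard satisfies $\gamma_{min}\le1$. For $\gamma_{min}>1$ the original statement can fail, and we use a corrected bound on $c_{min}$. The rate estimates of [1] are not considered. All numbered references to [1] are to its preprint of October 11, 2024.

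Section 2 recalls LSNM-BB and Section 3 proves its convergence. Section 4 deals with problem (1). Section 5 contains two examples concerning the hypotheses, and Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, the indicator of an event $A$ is $\mathbf 1_A$, and "a.s." means almost surely. For a sample $\mathcal S$, we write $f_{\mathcal S}$ for the average of the corresponding functions, counted with multiplicity.

## 2 The LSNM-BB method for finite sums

The method takes a point $x_0$, a size $1\le N_0\le N$, a sequence $\{\zeta_k\}$, and constants $\eta,\beta\in(0,1)$, $c_{min},C_{max}>0$ and $0<\gamma_{min}<\gamma_{max}$. Once a trial point $\bar x_k$ has been computed from $x_k$, we define, for a differentiable function $h$,

$$R_k(h):=h(\bar x_k)-h(x_k)+c_{min}\|\nabla h(x_k)\|^2-C_{max}\zeta_k .$$

Note that $R_k$ is a convex function of $h$. The Stochastic Descent test of [1] is the inequality $R_k(f_{\mathcal D_k})\le0$, where $\mathcal D_k$ is the additional sample.

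**Algorithm 1 (LSNM-BB, iteration $k$).** We are given $x_k$, a step length $\gamma_k\in[\gamma_{min},\gamma_{max}]$, and a mini-batch $\mathcal N_k\subseteq\mathcal N$ of size $N_k$.

1. Put $g_k=\nabla f_{\mathcal N_k}(x_k)$ and $\bar x_k=x_k-t_k\gamma_kg_k$, where $t_k$ is the largest of $1,\beta,\beta^2,\dots$ for which
$$f_{\mathcal N_k}(\bar x_k)\le f_{\mathcal N_k}(x_k)-\eta t_k\gamma_k\|g_k\|^2+\zeta_k. \tag{3}$$
2. If $N_k=N$, accept. Otherwise, draw a sample $\mathcal D_k$ of $D_k\ge1$ indices uniformly from $\mathcal N$, with replacement and independently of the past. Accept if $R_k(f_{\mathcal D_k})\le0$, and reject if not.
3. On acceptance, set $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. On rejection, set $x_{k+1}=x_k$ and draw a new mini-batch of size $N_{k+1}\in(N_k,N]$.

In [1], a mini-batch is kept for a cycle of accepted iterations and then redrawn, and $\gamma_k$ is given by a safeguarded BB-like rule within each cycle. Our proofs allow any measurable rules for these choices. The size $D_k$ may depend on the past, provided it is fixed before $\mathcal D_k$ is drawn. We let the method run without a stopping criterion.

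We use Assumptions 1 and 2 of [1], with $L>0$ a common Lipschitz constant.

**Assumption 1.** Every $F_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 2.** The numbers $\zeta_k$ are nonnegative and $\sum_k\zeta_k<\infty$.

**Remark 1.** We recall the usual backtracking estimate. Lipschitz continuity of the gradient gives

$$f_{\mathcal N_k}(x_k-\alpha g_k)\le f_{\mathcal N_k}(x_k)-\alpha(1-L\alpha/2)\|g_k\|^2,$$

so (3) holds whenever $t_k\gamma_k\le2(1-\eta)/L$. Thus the line search terminates. Either $t_k=1$, or $t_k/\beta$ was refused and therefore $t_k\gamma_k>2\beta(1-\eta)/L$. In both cases

$$f_{\mathcal N_k}(\bar x_k)\le f_{\mathcal N_k}(x_k)-\underline c\,\|g_k\|^2+\zeta_k,\qquad \underline c:=\eta\min\Big\{\gamma_{min},\frac{2\beta(1-\eta)}{L}\Big\}. \tag{4}$$

## 3 Convergence analysis for finite sums

Put $c=\min\{c_{min},\underline c\}$ and $C=\max\{1,C_{max}\}$. We first count the iterations at which the full objective does not descend.

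**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $E_k$ be the event that the inequality*

$$f_{\mathcal N}(x_{k+1})\le f_{\mathcal N}(x_k)-c\|\nabla f_{\mathcal N}(x_k)\|^2+C\zeta_k \tag{5}$$

*fails. Then $\sum_{k\ge0}\mathbb P(E_k)\le N(N-N_0)$.*

*Proof.* If $N_k=N$, then (5) follows from (4). If $N_k<N$, let $\mathcal D_k+s$ be the sample obtained by adding $s$ modulo $N$ to every entry of $\mathcal D_k$. Define the events

$$B_k^s=\{N_k<N\text{ and }R_k(f_{\mathcal D_k+s})>0\},\qquad s=0,\dots,N-1.$$

Thus $B_k^0$ is the event that iteration $k$ is rejected. Given the past, $\mathcal D_k+s$ has the same uniform distribution as $\mathcal D_k$, so $\mathbb P(B_k^s)=\mathbb P(B_k^0)$.

Suppose that $N_k<N$ and that none of the $B_k^s$ occurs. Then $x_{k+1}=\bar x_k$. As $s$ varies, each entry of $\mathcal D_k+s$ runs once through $\mathcal N$, so $f_{\mathcal N}=\frac1N\sum_sf_{\mathcal D_k+s}$. By convexity,

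$$R_k(f_{\mathcal N})\le\frac1N\sum_{s=0}^{N-1}R_k(f_{\mathcal D_k+s})\le0,$$

which gives (5). Hence $E_k\subseteq\bigcup_sB_k^s$. Since each rejection increases $N_k$,

$$\sum_k\mathbb P(E_k)\le N\sum_k\mathbb P(B_k^0)=N\,\mathbb E(\text{number of rejections})\le N(N-N_0).\qquad\square$$

The main theorem follows at once.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by LSNM-BB. Then, a.s.,*

$$\sum_{k=0}^\infty\|\nabla f_{\mathcal N}(x_k)\|^2<\infty .$$

*In particular, a.s., $\nabla f_{\mathcal N}(x_k)\to0$ and every limit point of $\{x_k\}$ is stationary for (2).*

*Proof.* By Lemma 1, the number of failures of (5) has finite expectation, so it is a.s. finite. Fix a sample path on which (5) holds for all $k\ge K$. Summing (5) along this path gives

$$c\sum_{k\ge K}\|\nabla f_{\mathcal N}(x_k)\|^2\le f_{\mathcal N}(x_K)-\inf f_{\mathcal N}+C\sum_{k\ge K}\zeta_k<\infty .$$

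The claim about limit points follows from the continuity of $\nabla f_{\mathcal N}$. $\square$

If $f_{\mathcal N}$ is $\mu$-strongly convex with minimizer $x_*$, then $\mu\|x-x_*\|\le\|\nabla f_{\mathcal N}(x)\|$. So we also recover [1, Corollary 1] without the moment assumption.

**Corollary 1.** *If Assumptions 1 and 2 hold and $f_{\mathcal N}$ is strongly convex, then $x_k\to x_*$ a.s.*

**Remark 2.** The proof uses only that the distribution of $\mathcal D_k$ is invariant under shifts. It therefore needs no bound on $D_k$, and it applies unchanged to uniform sampling without replacement.

## 4 The general case: LSNM-BB-G and its convergence

For problem (1), the samples consist of independent copies of $\xi$. Each new sample is drawn independently of the past, after its size has been fixed. The method LSNM-BB-G differs from Algorithm 1 in two further respects:

- There is no full sample, so a new $\mathcal D_k$ is drawn and the test is made at every iteration.
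- An acceptance leaves both sizes unchanged. After a rejection, one chooses $N_{k+1}>N_k$ and $D_{k+1}\in(D_k,N_{k+1}]$, and draws a new mini-batch.

The next two assumptions are implied by Assumptions 5–7 of [1].

**Assumption 3.** The function $F$ is measurable and $F(x,\xi)$ is integrable for each $x$. Every $F(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $\|\nabla F(0,\xi)\|\le G_0$ a.s. for some constant $G_0$.

**Assumption 4.** The sequence $\{x_k\}$ is a.s. bounded. The bound may depend on the sample path.

Under Assumption 3, a.s. $\|\nabla F(y,\xi)\|\le G_0+L\|y\|$ for all $y$. By dominated convergence, $\nabla f=\mathbb E[\nabla F(\cdot,\xi)]$, and this gradient is $L$-Lipschitz. Inequality (4) remains valid.

Fix $r,\varepsilon>0$ and consider the compact set

$$X=\{x:\|x\|\le r,\ \|\nabla f(x)\|\ge\varepsilon\}.$$

Let $B$ be the closed ball about the origin of radius $\rho=r+\gamma_{max}(G_0+Lr)$, and put $G=G_0+L\rho$. All true and sampled gradients are bounded by $G$ on $B$. If $x_k\in X$, then $x_k,\bar x_k\in B$ and $\|\bar x_k-x_k\|\le\gamma_{max}G$.

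As in Lemma 1, we compare undesirable iterations with rejections. The number of rejections may now be infinite, but there is at most one for each value of $D_k$. We use Hoeffding's inequality [10]: if $Y_1,\dots,Y_n$ are independent with mean $m$ and $|Y_i|\le M$, then for $t>0$ their average is at most $m-t$ with probability at most $\exp(-nt^2/(2M^2))$.

**Lemma 2.** *Let Assumptions 2 and 3 hold, and put $\delta=c_{min}\varepsilon^2/2$. Then, a.s., only finitely many accepted iterations satisfy $x_k\in X$ and $f(x_{k+1})>f(x_k)-\delta$.*

*Proof.* Choose $k_0$ such that $C_{max}\zeta_k\le\delta/2$ for all $k\ge k_0$, and let $k\ge k_0$. Let $\mathcal F_k$ be the history just before $\mathcal D_k$ is drawn, and let $A_k$ be the event of acceptance. Define

$$U_k=\{x_k\in X,\ f(\bar x_k)>f(x_k)-\delta\}\in\mathcal F_k,$$

$$Y_k(\xi)=F(\bar x_k,\xi)-F(x_k,\xi)+c_{min}\nabla f(x_k)^T\big(2\nabla F(x_k,\xi)-\nabla f(x_k)\big).$$

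On $U_k$ we have $|Y_k|\le M:=(\gamma_{max}+3c_{min})G^2$, and the mean of $Y_k$ over $\xi$ is

$$f(\bar x_k)-f(x_k)+c_{min}\|\nabla f(x_k)\|^2>\delta .$$

Since $u^T(2v-u)\le\|v\|^2$ for all vectors $u,v$, acceptance forces the average of $Y_k$ over $\mathcal D_k$ to be at most $C_{max}\zeta_k\le\delta/2$. Put $q=\exp(-\delta^2/(8M^2))<1$. On $U_k$, Hoeffding's inequality gives $\mathbb P(A_k\mid\mathcal F_k)\le q^{D_k}$, and hence also $\mathbb P(A_k^c\mid\mathcal F_k)\ge1-q$. Therefore

$$\mathbb P(U_k\cap A_k)\le\frac1{1-q}\,\mathbb E\big(q^{D_k}\mathbf 1_{A_k^c}\big).$$

The sizes $D_k$ at rejected iterations are distinct, so

$$\sum_{k\ge k_0}\mathbb P(U_k\cap A_k)\le\frac1{1-q}\sum_{n\ge1}q^n<\infty .$$

Thus a.s. only finitely many of the events $U_k\cap A_k$ occur. $\square$

Next we show that the method cannot stall in $X$. The idea of comparing the line search with the failed test is that of [1, Lemma 4]. We need the sampling errors to vanish only in mean.

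**Lemma 3.** *Let Assumptions 2 and 3 hold, and let $c_{min}<\underline c$. For each $K$, the event $H$ that $x_K\in X$ and every iteration $k\ge K$ is rejected has probability zero.*

*Proof.* For a sample $\mathcal S$, put $e(\mathcal S)=\max_{y\in B}\|\nabla f_{\mathcal S}(y)-\nabla f(y)\|$. If $\mathcal S$ consists of $n$ independent draws, the mean gradient error at each fixed point of $B$ is at most $G/\sqrt n$. For $a>0$, choose $m_a$ points of $B$ such that every point of $B$ lies within distance $a$ of one of them. Then

$$\mathbb E\,e(\mathcal S)\le\omega(n):=\inf_{a>0}\big(2La+m_aG/\sqrt n\big),$$

and $\omega(n)$ decreases to $0$.

Let $k>K$. On $H$ we have $x_k\in X$. Replacing $f$ by $f_{\mathcal S}$ changes $f(\bar x_k)-f(x_k)$ by at most $\gamma_{max}G\,e(\mathcal S)$, and it changes $\|\nabla f(x_k)\|^2$ by at most $2G\,e(\mathcal S)$. Applying this to (4) and to the failed test gives, respectively,

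$$f(\bar x_k)-f(x_k)+\underline c\,\|\nabla f(x_k)\|^2\le\zeta_k+\kappa\,e(\mathcal N_k),$$

$$f(\bar x_k)-f(x_k)+c_{min}\|\nabla f(x_k)\|^2\ge-\kappa\,e(\mathcal D_k),$$

where $\kappa=(\gamma_{max}+2\underline c)G$. Subtracting, we find that on $H$

$$(\underline c-c_{min})\varepsilon^2\le\zeta_k+\kappa\big(e(\mathcal N_k)+e(\mathcal D_k)\big).$$

Let $H_k\supseteq H$ be the event that iterations $K,\dots,k-1$ are all rejected. It is determined before the samples of iteration $k$ are drawn. On $H_k$ both samples are new and have size at least $k-K$. Hence

$$(\underline c-c_{min})\varepsilon^2\,\mathbb P(H)\le\zeta_k+\kappa\,\mathbb E\big[\mathbf 1_{H_k}\big(e(\mathcal N_k)+e(\mathcal D_k)\big)\big]\le\zeta_k+2\kappa\,\omega(k-K).$$

The right-hand side tends to $0$ as $k\to\infty$. $\square$

**Theorem 2.** *Let Assumptions 2, 3 and 4 hold, and let $c_{min}<\underline c$, with $\underline c$ as in (4). Let $\{x_k\}$ be generated by LSNM-BB-G. Then, a.s.,*

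$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0,$$

*and some limit point of $\{x_k\}$ is stationary for (1).*

*Proof.* Almost every sample path is bounded and satisfies the conclusions of Lemmas 2 and 3 for all $K$ and all rational $r,\varepsilon>0$. Suppose that the lower limit is positive on such a path. Then, for some rational $r,\varepsilon>0$, we have $x_k\in X$ for all large $k$.

By Lemma 3, infinitely many iterations are accepted. By Lemma 2, all but finitely many of them lower $f$ by at least $\delta$. Rejections leave $f$ unchanged, so $f(x_k)\to-\infty$. This is impossible on the compact set $X$.

Finally, a subsequence along which the gradients vanish has a limit point, and that point is stationary. $\square$

**Remark 3.** In [1, Theorem 3] the condition on the test constant is

$$c_{min}<c':=\eta\gamma_{min}\min\{1,\,2\beta(1-\eta)/L\}.$$

If $\gamma_{min}\le1$, then $c'\le\underline c$, so Theorem 2 contains that result. The experiments of [1] use $\gamma_{min}=10^{-8}$. The two constants differ because backtracking bounds the product $t_k\gamma_k$ from below by $\min\{\gamma_k,2\beta(1-\eta)/L\}$, whereas $c'$ comes from a bound on $t_k$ that omits $\gamma_k$. The further hypothesis of [1] that $\nabla f(x_k)\ne0$ for all $k$ is not needed.

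## 5 Examples

Both examples have $d=1$, $x_0=1$ and $\zeta_k=0$.

### 5.1 The moment assumption is not automatic

Assumption 3 of [1] requires $\mathbb E|f_{\mathcal N}(x_{\tilde k})|<\infty$. On paths that reach the full sample, $\tilde k$ is an iteration from which the full sample is used, and we take the first one. We show that this expectation can be infinite under Assumptions 1 and 2.

Let

$$F_1(x)=\tfrac12\max\{x,0\}^2,\qquad F_2(x)=\tfrac12\min\{x,0\}^2,$$

so that $f_{\mathcal N}(x)=x^2/4$. Take $N_0=D_k=1$, $\gamma_{min}=3$, $\gamma_{max}=4$, $\eta=1/8$ and $c_{min}=1/4$. Use cycles of length one, so that the mini-batch is a new uniform index at each iteration until the first rejection.

At $x_k\ne0$ exactly one term is nonzero; call it active. If the mini-batch is the active term, then (3) holds with $t_k=1$. The trial point $\bar x_k=(1-\gamma_k)x_k$ has the opposite sign to $x_k$, and $|\bar x_k|\ge2|x_k|$. It passes the test exactly when $\mathcal D_k$ is also the active term.

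So, for each $n\ge0$, with probability $4^{-n-1}$ the run starts with $n$ accepted steps of this kind followed by a rejected one. In that case $\tilde k=n+1$ and $f_{\mathcal N}(x_{\tilde k})\ge4^{n-1}$. These events are disjoint, so

$$\mathbb E|f_{\mathcal N}(x_{\tilde k})|\ge\sum_{n\ge0}4^{-n-1}4^{n-1}=\infty .$$

Corollary 1 nevertheless gives $x_k\to0$ a.s.

### 5.2 The bound on $c_{min}$ for large safeguards

Let $F(x,\xi)=x^2/2$ for every $\xi$, so that $L=1$. Take $\eta=\beta=1/2$, $\gamma_{min}=8$ and $c_{min}=1$. Then $\underline c=1/4<c_{min}<c'=2$.

At $x_k=1$ the test reads $\bar x_k^2/2\le-1/2$, which never holds. Hence $x_k=1$ and $\nabla f(x_k)=1$ for all $k$. All hypotheses of [1, Theorem 3] are satisfied, but its conclusion fails. Thus $c'$ cannot replace $\underline c$ in Theorem 2 for arbitrary $\gamma_{min}$.

## 6 Conclusions

For finite sums of smooth functions bounded below, with summable $\{\zeta_k\}$, the almost sure convergence of LSNM-BB follows from a union bound and a telescoping sum. No moment assumption is needed. For expectations, under Assumptions 2–4 and $c_{min}<\underline c$, a weighted count of rejections gives a stationary limit point. The shift argument relies on uniform sampling, and it would be interesting to find an equally short argument for the weighted sampling of [5, 7].
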